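# Minimax Two-Sample Tests via Generalized Mutual Information under Outliers and Unbounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests based on the generalized S-Bregman (GSB) mutual information have been recommended for their resistance to outliers and for their use on unbounded supports. We determine how small this mutual information can be and still be detected. Two samples of size $n$ come from $s$-Hölder densities on $\mathbb R^d$ with $\int f^{1-\gamma}$ bounded, where $0\le\gamma\le1$, and an adversary replaces $\epsilon n$ observations. For $s>2$ we also assume that the densities are flat near their zeros. We treat every GSB divergence with positive exponent and effective index in $[0,1]$, which includes Shannon's mutual information and the density power divergences up to the squared $L_2$-distance. For large $n$ and a large enough radius of the class, we find the minimax separation up to constants, for every $\epsilon$. It is a sum of five explicit powers of $n$ and $\epsilon$, each of which dominates in some regime. A single test, which does not depend on the tuning parameters of the divergence, attains all these rates and keeps its level under arbitrary null distributions. As consequences, we obtain the order of the best possible breakdown point, and we show that without a tail condition the classical $L_2$ testing rate fails on $\mathbb R^d$ exactly when $s/d<(1+\sqrt{33})/8$.

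**Keywords:** Extended Bregman Divergence, Mutual Information, Two-Sample Test, Minimax Separation, Adversarial Contamination, Breakdown Point

## 1 Introduction

Two samples have the same distribution exactly when an observation is independent of its sample label. Guha and Chothia (2014) [12] turned this fact into a test by estimating the mutual information (MI) between the two. Guha et al. (2021) [13] extended the test to $\phi$-divergences. Pyne (2026) [19] extended it to the GSB divergences of Basak and Basu (2022) [5], which have three tuning parameters $(\alpha,\lambda,\beta)$.

Pyne gives two reasons for taking $\alpha>0$. The limiting null distribution no longer requires a bounded support, and influence functions and simulations suggest better stability under contamination. That analysis concerns particular statistics. It leaves open how much generalized MI any test needs when the support is unbounded and the data contain outliers, and whether the tuning parameters must be chosen in advance.

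The relevant minimax results treat these difficulties separately.

For $s$-smooth densities on a cube and clean data, the smallest detectable squared $L_2$-distance is of order $n^{-4s/(4s+d)}$. See Ingster (1987) [14], Arias-Castro et al. (2018) [3] and Kim et al. (2022) [17]. Kim (2026) [16] treats the cube under privacy constraints.

Densities that approach zero have been studied mainly with a known null density. Balakrishnan and Wasserman (2019) [4] and Chhor and Carpentier (2021) [8] give goodness-of-fit rates on $\mathbb R^d$. Gerber and Polyanskiy (2024) [11] give the Hellinger goodness-of-fit rate on the cube for $s\le1$. For discrete distributions, two-sample testing is known to be harder than goodness-of-fit testing [7, 9, 18].

Under adversarial replacement, Acharya et al. (2021) [2] study identity testing for discrete distributions, and Schrab and Kim (2025) [20] find optimal rates in the metric of a fixed kernel. The related tolerant testing problem is studied in [6, 15].

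Here we treat unknown densities, tails and outliers together, across the GSB family. The results assume the smoothness, tail and flatness conditions (A1)–(A3) below, with a large enough radius and sample size. They concern divergences with exponent $A>0$ and effective index $a\in[0,1]$.

**(a)** We determine the minimax separation in generalized MI, up to constants, for every number of replaced observations (Theorem 3.1).

**(b)** We construct one test that attains this rate for all these divergences. It uses the parameters of the density class and the number of outliers, but not $(\alpha,\lambda,\beta)$. Its level is guaranteed for every null distribution and sample size (Theorems 3.2 and 3.3).

**(c)** We find the order of the largest contamination under which a given amount of generalized MI remains detectable (Corollary 4.1).

**(d)** We show that without a tail condition, uniformly consistent testing is possible exactly when $a>0$. Even for $L_2$ and clean data, the rate can be polynomially slower than the classical one (Corollary 5.1).

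Several ideas are borrowed:

- The calibration of a statistic with bounded sensitivity is that of [20].
- Damping large cell discrepancies from quadratic to linear growth appears in [6].
- Histograms are used at all smoothness levels in [3, 14].
- Our lower bounds adapt the coupling method of [1, 2] and the masking of light cells by heavy ones from [7, 9].

The main new device is a recursive weighting. It selects the resolution from the local density, while the effect of any one observation stays bounded regardless of the number of resolutions.

Section 2 describes the divergences and the densities. Section 3 states the main theorem and constructs the test. Section 4 gives the lower bounds and the breakdown point, Section 5 lists special cases, and Section 6 concludes. Proofs are in the Appendix.

## 2 Generalized Mutual Information

### 2.1 The GSB Family and Its Effective Index

Let $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$. The GSB divergence is

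$$
D^*(g,f)=\int\Big\{e^{\beta f^A}(\beta f^A-\beta g^A-1)+e^{\beta g^A}+\frac{g^{A+B}-f^{A+B}}{B}-\frac{A+B}{AB}(g^A-f^A)f^B\Big\},
\tag{2.1}
$$

with $B=0$ read as a limit. We assume $A>0$, $\alpha\ge-1$ and $(\alpha,\beta)\ne(-1,0)$.

For densities $f_0,f_1$ on $\mathbb R^d$, put $m=(f_0+f_1)/2$ and $\Delta=(f_1-f_0)/2$. The generalized MI between a fair label and the observation is

$$
I_{D^*}=D^*(f_0/2,\,m/2)+D^*(f_1/2,\,m/2).
$$

Define the **effective index** $a$ and the functional $J_a$ by

$$
a=\begin{cases}\alpha,&\beta=0,\\ \min\{\alpha,2A-1\},&\beta\ne0,\ \alpha>-1,\\ 2A-1,&\beta\neq0,\ \alpha=-1,\end{cases}
\qquad
J_a=\int_{m>0}\Delta^2m^{a-1}.
$$

**Lemma 2.1.** *If $f_0,f_1\le L$, then $I_{D^*}\asymp J_a$, with constants depending only on $\alpha,\lambda,\beta,L$.*

Shannon's MI and the power divergences with $\lambda>-1$ have $a=0$. The density power and S-Hellinger divergences have $a=\alpha$. The squared $L_2$-distance and the Bregman exponential divergence have $a=1$.

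### 2.2 The Class of Densities

Fix $s>0$, $\gamma\in[0,1]$ and $L\ge2$, and use the maximum norm on $\mathbb R^d$. Let $\mathcal F$ be the class of densities $f$ with the following properties.

**(A1)** The derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**(A2)** $\int_{f>0}f^{1-\gamma}\le L$.

**(A3)** $f(y')\le L\{f(y)+|y-y'|^s\}$ for all $y,y'$.

Assumption (A2) is no restriction when $\gamma=0$, and it bounds the volume of the support when $\gamma=1$. For S-divergences, the centring constant in [19] involves $\int f^\alpha$, which corresponds to $\gamma=1-\alpha$.

**Remark 2.1.** Assumption (A3) is a weak form of the flatness condition of [8]. It holds with some constant whenever $f^{1/s}$ is Lipschitz, as for normal and Student densities. For $s\le1$ it follows from (A1). For $1<s\le2$ it follows, with a larger constant, from $f(y+z)+f(y-z)\le2f(y)+C|z|^s$ and $f\ge0$. Hence **for $s\le2$ all the rates below hold without (A3).**

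## 3 A Minimax Two-Sample Test

### 3.1 The Minimax Separation

Independent samples of size $n$ are drawn from $f_0$ and $f_1$. An adversary, who sees them and may randomize, replaces at most $r$ observations by arbitrary points. This is the contamination model behind the finite-sample breakdown point [10]. Put $\epsilon=r/n$.

Fix $c,\delta>0$ with $c+\delta<1$. A separation $\rho$ is **detectable** if some test has the following two properties against every adversary:

- It rejects with probability at most $c$ whenever $f_0=f_1\in\mathcal F$.
- It rejects with probability at least $1-\delta$ whenever $f_0,f_1\in\mathcal F$ and $I_{D^*}\ge\rho$.

Let $\rho^*(n,\epsilon)$ be the infimum of the detectable separations. With $q=d/s$, define

$$
\tau_1=n^{-\frac{3+\gamma+2q}{(1+q)(2+2\gamma+q)}},\qquad \tau_2=\Big(\frac\epsilon n\Big)^{\frac1{1+\gamma+q}},
$$

$$
\rho_a(n,\epsilon)=n^{-\frac4{4+q}}+\tau_1^{a+\gamma}+\Big(\frac{\epsilon^2}{n}\Big)^{\frac2{4+q}}+\tau_2^{a+\gamma}+\epsilon^{1+\frac a{1+q}}.
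\tag{3.1}
$$

The threshold $n_0$ below and the constants in $\lesssim$ and $\asymp$ may depend on $s,d,\gamma,L,c,\delta$ and the divergence. They never depend on $n$, $r$ or the densities.

**Theorem 3.1.** *There is $L_0=L_0(s,d)$ such that the following holds. Let $L\ge L_0$ and $\gamma\in[0,1]$, and let the divergence have $A>0$ and $a\in[0,1]$. Then, over the class defined by (A1)–(A3),*

$$
\rho^*(n,\epsilon)\asymp\rho_a(n,\epsilon)\qquad\text{for all }n\ge n_0\text{ and all integers }0\le r\le n .
$$

The theorem combines Theorems 3.2, 3.3 and 4.1 below.

### 3.2 Construction of the Test

Since $\rho_a(n,1/n)\asymp\rho_a(n,0)$, we run the test with $r=1$ when $r=0$. Thus $1/n\le\epsilon\le1$ in the construction and its analysis. The integer $k_0$ is the one in Lemma 7.1, and $\Lambda\ge2$ is a large constant chosen in the proof of Theorem 3.3. Neither depends on the divergence.

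**Step 1: Density levels.** Put $b=n^{-1/(1+q)}$.

- If $\epsilon\le b^\gamma$, set $u_0=b$ and $\tau=\max\{\tau_1,\tau_2\}$.
- Otherwise set $u_0=\tau=\epsilon^{1/\gamma}$.

Let $u_j=2^{4sj/3}u_0$ for $0\le j\le j_*$, where $j_*$ is the first index with $u_j\ge L$.

**Step 2: Resolutions.** Define

$$
\zeta^{(1)}(u)=\Big(\frac{u^{3-\gamma}}{n^2}\Big)^{\frac1{4+q}},\quad
\zeta^{(2)}(u)=\Big(\frac{\epsilon^2u^{3-2\gamma}}{n}\Big)^{\frac1{4+q}},\quad
\zeta^{(3)}(u)=\Big(\frac{\epsilon u^{1-\gamma}}{n}\Big)^{\frac1{2+q}}.
$$

Set $\zeta_0=\tau$ and $\zeta_j=\max_i\zeta^{(i)}(u_j)$ for $j\ge1$. Let $\ell(x)$ be the largest integer power of $2$ with $2^{s+1}L\,\ell(x)^s\le x$.

A **$j$-cube** is a half-open dyadic cube of side $\ell_j=2^j\ell(u_0)$. A **$j$-cell** is one of side $h_j=2^{-k_0}\ell(\zeta_j)$. By Lemma 7.2, $\ell(\zeta_j)\le\ell_j$, so every $j$-cube is a union of $j$-cells. With $t_j=(1+\min\{j,j_*-j\})^2$, put

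$$
\mu_j=\Lambda nu_j\ell_j^d,\qquad K_j=\Lambda(1+nu_jh_j^d),\qquad
\kappa_j=\max\Big\{K_j^{1/2},\ \frac{t_j}{\epsilon}\big(h_j^du_j^{1+\gamma}\big)^{1/2}\Big\}.
$$

**Step 3: Cell scores.** Draw two independent Poisson variables with mean $n/2$, and accept if either exceeds $n$. Otherwise retain that many initial observations from the respective samples. Give them the labels $-1$ and $+1$ according to their sample.

For a set $R$, let $N_R$ be the number of retained points in $R$ and $S_R$ the sum of their labels. Let $S_N^*$ denote a sum of $N$ independent fair signs. For a $j$-cube $Q$, define

$$
\Psi_\kappa(N,S)=\sqrt{\kappa^2+S^2}-\mathbb E\sqrt{\kappa^2+(S_N^*)^2},\qquad
W(Q)=\sum_{j\text{-cells }R\subset Q}\Psi_{\kappa_j}(N_R,S_R).
$$

**Step 4: Aggregation.** For a $0$-cube, put $p_Q=1$ and $F(Q)=W(Q)$. For a $j$-cube with $j\ge1$, put

$$
p_Q=\min\{1,N_Q/\mu_j\},\qquad F(Q)=p_QW(Q)+(1-p_Q)\sum_{(j-1)\text{-cubes }Q'\subset Q}F(Q').
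\tag{3.2}
$$

The statistic $T$ is the sum of $F(Q)$ over the $j_*$-cubes. Only finitely many terms are nonzero.

**Step 5: Calibration.** Let $\Gamma$ be the $(1-c)$-quantile of $T$ when the positions are held fixed and the labels are replaced by independent fair signs. Reject if

$$
T>\Gamma+16r.
\tag{3.3}
$$

### 3.3 Level and Power

**Theorem 3.2.** *Inserting or deleting one labelled point changes $T$ by at most $4$. The test (3.3) has level at most $c$ under $r$ replacements, for every $n$ and every common distribution of the two samples.*

**Theorem 3.3.** *There is a choice of $\Lambda$ with the following property. For every divergence with $A>0$ and $a\in[0,1]$ there is a constant $C$ such that, for $n\ge n_0$, the test (3.3) has power at least $1-\delta$ under $r$ replacements whenever $f_0,f_1\in\mathcal F$ and $I_{D^*}\ge C\rho_a(n,\epsilon)$.*

At the level of rates, therefore, the tuning parameters describe which alternatives are of interest, but they need not enter the test.

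## 4 Robustness Studies

### 4.1 Limits for Arbitrary Tests

**Theorem 4.1.** *Under the conditions of Theorem 3.1, $\rho^*(n,\epsilon)$ is at least a constant multiple of each term in (3.1).*

The five terms come from the following alternatives, in order.

1. Small oscillations in the bulk are hidden by sampling noise.
2. Differences at the low density $\tau_1$ are masked by common bumps, each holding about one observation.
3. Oscillations in the bulk are erased by the adversary.
4. Differences at the low density $\tau_2$ show only through close pairs of observations, which the adversary alters.
5. A single bump of mass of order $\epsilon$ is altered outright.

### 4.2 The Optimal Breakdown Point

Solving (3.1) for $\epsilon$ gives the order of the largest contamination that any test can tolerate.

**Corollary 4.1.** *Assume the conditions of Theorem 3.1 and $a+\gamma>0$. Define*

$$
\epsilon^*(n,\rho)=\min\Big\{n^{1/2}\rho^{\frac{4+q}4},\ \ n\rho^{\frac{1+\gamma+q}{a+\gamma}},\ \ \rho^{\frac{1+q}{1+q+a}}\Big\}.
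$$

*There is a constant $C$ such that every $\rho\ge C\rho_a(n,0)$ is detectable when $\epsilon\le\epsilon^*(n,\rho)/C$, and is not detectable when $\epsilon\ge C\epsilon^*(n,\rho)$.*

For fixed $\rho$ and large $n$, the minimum equals $\rho^{(s+d)/(s+d+as)}$. The breakdown point of the testing problem thus depends on smoothness and dimension as soon as $a>0$.

## 5 Special Cases

**Corollary 5.1.** *Under the conditions of Theorem 3.1, let $\gamma=0$ and $\epsilon=0$. Then*

$$
\rho^*\asymp n^{-\frac{4s}{4s+d}}+n^{-\frac{as(3s+2d)}{(s+d)(2s+d)}} .
$$

*In particular, $\rho^*\to0$ if and only if $a>0$. For the squared $L_2$-distance, the classical rate holds if and only if $s/d\ge(1+\sqrt{33})/8$.*

The last assertion follows by comparing the two exponents at $a=1$, which gives the condition $4s^2-sd-2d^2\ge0$.

The table evaluates (3.1) with dominated terms removed. Its last column is the order of the largest number of outliers that leaves the clean rate unchanged.

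| $(s,d)$ | $\gamma$ | Divergence | $\rho^*(n,\epsilon)$ | Outliers |
|---|---|---|---|---|
| $(2,1)$ | $1$ | Shannon, $a=0$ | $n^{-20/27}+(\epsilon/n)^{2/5}+\epsilon$ | $n^{4/27}$ |
| $(2,1)$ | $0$ | Density power, $a=1/2$ | $n^{-8/15}+(\epsilon/n)^{1/3}+\epsilon^{4/3}$ | $n^{2/5}$ |
| $(2,1)$ | $0$ | Squared $L_2$ | $n^{-8/9}+\epsilon^{5/3}$ | $n^{7/15}$ |
| $(1,2)$ | $0$ | Squared $L_2$ | $n^{-7/12}+(\epsilon/n)^{1/3}+\epsilon^{4/3}$ | $n^{1/4}$ |
| $(1,3)$ | $1$ | Squared $L_2$ | $n^{-4/7}+(\epsilon^2/n)^{2/7}+\epsilon^{5/4}$ | $n^{1/2}$ |

## 6 Concluding Remarks

Theorem 3.1 quantifies both proposed benefits of a positive index. It makes uniform detection possible without a tail condition. It also lowers the separation that contamination imposes in large samples from $\epsilon$ to $\epsilon^{1+as/(s+d)}$.

The results have the following limits. The power guarantee uses $s,\gamma,L$ and $r$, and we do not study adaptation to them. For $s>2$ the upper bound needs (A3). The upper bound carries over to Huber's mixture model by bounding the number of contaminated points, but we do not claim that it is sharp there. Finally, we do not decide whether the fixed-bandwidth statistics of [19] attain any part of (3.1).

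## 7 Appendix

We write $m(R)=\int_Rm$ and $\Delta(R)=\int_R\Delta$, and $|R|$ for volume. For $f_0,f_1\in\mathcal F$, the density $m$ satisfies (A1), (A3), and (A2) with constant $2L$. The function $\Delta$ satisfies (A1) and $|\Delta|\le m$.

### Proof of Lemma 2.1

Put $t=f_x/m\in[0,2]$, so that $(t-1)^2=\Delta^2/m^2$. The last two terms of the integrand in (2.1) equal $(m/2)^{1+\alpha}\xi(t)$, where

$$
\xi(t)=(1+\alpha)\int_1^tv^{A-1}\frac{v^B-1}{B}\,dv .
$$

This vanishes if $\alpha=-1$. Otherwise $\xi$ is continuous on $[0,2]$ and positive away from $1$, with $\xi(1)=\xi'(1)=0$ and $\xi''(1)=1+\alpha$. Hence $\xi(t)\asymp(t-1)^2$.

The first two terms vanish if $\beta=0$. Otherwise Taylor's theorem and $m\le L$ show that their sum is of order $m^{2A}(t^A-1)^2\asymp\Delta^2m^{2A-2}$. Since $m$ is bounded, the smaller power of $m$ dominates. ∎

### Proof of Theorem 3.2

The map $S\mapsto\sqrt{\kappa^2+S^2}$ is 1-Lipschitz. Hence $|\Psi_\kappa(N,S)|\le N$, and an insertion changes $\Psi_\kappa$ by at most $2$. It follows that $|W(Q)|\le N_Q$ and, by induction, $|F(Q)|\le N_Q$.

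We show by induction on $j$ that an insertion in a $j$-cube $Q$ changes $F(Q)$ by at most $4$. This is clear for $j=0$. For $j\ge1$, let $Z$ be the sum in (3.2), and use primes for values after the insertion. Then

$$
F'-F=p'(W'-W)+(1-p')(Z'-Z)+(p'-p)(W-Z).
$$

Only one subcube is affected, so $|Z'-Z|\le4$. Also $0\le(p'-p)N_Q\le p'$ and $|W-Z|\le2N_Q$. Therefore

$$
|F'-F|\le2p'+4(1-p')+2p'=4 .
$$

Thus $r$ replacements change $T$ by at most $8r$, whatever the labels. They consequently change $\Gamma$ by at most $8r$, and $T-\Gamma$ by at most $16r$.

Regard the clean samples as initial parts of infinite sequences. The retained clean points then form a Poisson process, on which $T$ and $\Gamma$ are always defined. Under the null hypothesis, its labels are independent fair signs given the positions. Rejection implies $T>\Gamma$ for this process, which has probability at most $c$. ∎

### Three Auxiliary Lemmas

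**Lemma 7.1.** *There are constants $k_0$ and $C_0$ with the following property. Let $P$ be a dyadic cube of side $\ell$ with $M=\sup_P|\Delta|>C_0\ell^s$. Then $\Delta$ has constant sign and $|\Delta|\ge M/4$ on some dyadic subcube of side $2^{-k_0}\ell$.*

*Proof.* If $C_0$ is large, a Taylor polynomial approximates $\Delta$ within $M/8$ on $P$. By equivalence of norms on polynomials of bounded degree, its gradient is at most $CM/\ell$ on $P$. Take $k_0$ large, and take a subcube whose closure contains a maximizer of $|\Delta|$ over the closure of $P$. ∎

**Lemma 7.2.** *We have $\tau\le u_0\le1$ and $\zeta_j\le2^{sj}u_0$. Put $\theta_j=\kappa_j/(nh_j^d)$, $v_0=\tau$, and $v_j=u_j$ for $j\ge1$. Then, for $a\in[0,1]$ and all $j$,*

$$
\zeta_j^2v_j^{a+\gamma-2}+\epsilon\theta_jv_j^{a-1}\lesssim\rho_a(n,\epsilon).
\tag{7.1}
$$

*Proof.* Call the two possibilities in Step 1 case I ($\epsilon\le b^\gamma$) and case II. Note that

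$$
\tau_1^{2+2\gamma+q}=b^{1+\gamma}/n^2=b^{3+\gamma+2q}.
\tag{7.2}
$$

Thus $\tau_1/b$ is a negative power of $n$. In case I we also have $\tau_2\le b$. Hence $\tau\le u_0\le1$.

In both cases,

$$
1/n\le u_0^{1+q},\qquad\epsilon\le u_0^\gamma,
\tag{7.3}
$$

which gives $\zeta^{(i)}(u_0)\le u_0$. Each $\zeta^{(i)}$ is proportional to a power of $u$ with exponent at most $3/4$. Therefore $\zeta_j\le u_0(u_j/u_0)^{3/4}=2^{sj}u_0$.

Write $\rho=\rho_a(n,\epsilon)$. We have $\tau^{a+\gamma}\le\rho$. In case II this holds because $\epsilon^{1+a/\gamma}\le\epsilon^{1+a/(1+q)}$. Since $h_j^d\asymp\zeta_j^q$,

$$
\epsilon\theta_j\lesssim \frac{t_j}n\Big(\frac{u_j^{1+\gamma}}{\zeta_j^q}\Big)^{1/2}+\epsilon\Big(\frac{u_j}{n\zeta_j^q}\Big)^{1/2}+\frac{\epsilon}{n\zeta_j^q}.
\tag{7.4}
$$

*The index $j=0$.* Each term of (7.4) is at most $\tau^{1+\gamma}$. In case II this follows from (7.3). In case I, use $\tau\ge\tau_1$ for the first term and $\tau\ge\tau_2$ for the third. The second is at most the third because $nb\tau^q\le1$. This proves (7.1) for $j=0$.

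*The indices $j\ge1$.* The number $\zeta^{(i)}(u)$ is the value of $\zeta$ at which the $i$th term of (7.4), without $t_j$, equals $\zeta^2u^{\gamma-1}$. So the left side of (7.1) is at most a constant times

$$
t_jP_1(u_j)+P_2(u_j)+P_3(u_j),\qquad P_i(u)=\zeta^{(i)}(u)^2u^{a+\gamma-2}.
$$

Each $P_i$ is proportional to a power of $u$, and $u_0\le u_j\lesssim1$.

The function $P_3$ is nonincreasing, and $P_2(1)\le\rho$. For these two functions it therefore suffices to consider $u=u_0$. In case II both values are at most $u_0^{a+\gamma}\le\rho$. In case I, put $z=\epsilon/b^\gamma\le1$. Then

$$
\zeta^{(2)}(b)=bz^{2/(4+q)}\le bz^{1/(2+q)}=\zeta^{(3)}(b),
$$

so $P_2(b)\le P_3(b)\le P_3(\tau_2)=\tau_2^{a+\gamma}$.

If $P_1$ has a positive exponent, then $t_j\le(1+j_*-j)^2$ gives $t_jP_1(u_j)\lesssim P_1(1)\le\rho$. Otherwise $(a,\gamma)\ne(1,1)$, and (7.2) gives

$$
t_jP_1(u_j)\lesssim(\log n)^2P_1(b)=(\log n)^2\,\tau_1^{a+\gamma}\Big(\frac{\tau_1}b\Big)^{1-a+\frac{(1-\gamma)q}{4+q}}\lesssim\rho .\qquad∎
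$$

**Lemma 7.3.** *Let $\kappa\ge1$, and let $S$ be a sum of $N$ independent signs with common mean $\eta$. Put $g=\mathbb E\Psi_\kappa(N,S)$ and $v=N(N-1)/\kappa^2$. With absolute constants:*

1. *$g\ge0$.*
2. *If $2\le N\le\kappa^2$, then $g\gtrsim N(N-1)\min\{\eta^2/\kappa,\ |\eta|/N\}$.*
3. *$\operatorname{Var}\Psi_\kappa(N,S)\lesssim v+g\sqrt v$.*

*Proof.* The score vanishes for $N\le1$, so let $N\ge2$. Write $H(x)=\sqrt{\kappa^2+x^2}$. As a function of $\eta$, $g$ is even, $g(0)=0$, and

$$
g''(\eta)=\tfrac14N(N-1)\,\mathbb E\{H(S'+2)-2H(S')+H(S'-2)\},
$$

where $S'$ is a sum of $N-2$ of the signs. Since $H$ is convex, so is $g$. This proves (1).

Suppose $N\le\kappa^2$ and $|\eta|\le\kappa/N$. Then $\mathbb ES'^2\le2\kappa^2$, so $|S'|\le2\kappa$ with probability at least $1/2$. Since $H''\gtrsim1/\kappa$ on $[-4\kappa,4\kappa]$, we get $g''(\eta)\gtrsim N(N-1)/\kappa$. Integrating twice, and using convexity for larger $|\eta|$, proves (2).

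The quantity $H(S)$ is 1-Lipschitz in $S$ and $(2\kappa)^{-1}$-Lipschitz in $S^2$. Also $\operatorname{Var}(S^2)\le2N(N-1)+4N(N-1)^2\eta^2$. Hence

$$
\operatorname{Var}\Psi_\kappa\le\min\big\{N,\ v+\sqrt v\,N(N-1)\eta^2/\kappa\big\}.
$$

There are three cases.

- If $N>\kappa^2$, then $N\le2v$.
- If $N\le\kappa^2$ and $N|\eta|\le\kappa$, use the second bound and (2).
- If $N\le\kappa^2$ and $N|\eta|>\kappa$, then $N\le(N/\kappa)N|\eta|\lesssim g\sqrt v$ by (2). ∎

### Proof of Theorem 3.3

We work with the clean Poisson process, whose positions have intensity $nm$. For large $n$, a Poisson sample size exceeds $n$ with probability at most $\delta/4$. By the proof of Theorem 3.2, it suffices to show that

$$
\mathbb P(T-\Gamma>32r)\ge1-3\delta/4 .
\tag{7.5}
$$

Define the bands $D_0=\{\tau<m\le u_0\}$ and $D_j=\{u_{j-1}<m\le u_j\}$ for $j\ge1$. They cover $\{m>\tau\}$. The choice of scales and (7.3) give

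$$
\ell_j^s\le2^{-sj/3}u_j,\qquad nu_j\ell_j^d\gtrsim2^{jd},\qquad L\ell_j^s\le u_{j-1}/2\quad(j\ge1).
\tag{7.6}
$$

Together with (A3), this shows that on a $j$-cube meeting $D_j$,

$$
m\lesssim u_j,\qquad\text{and}\qquad m\gtrsim u_j\ \text{ if }j\ge1 .
\tag{7.7}
$$

**Part 1: The noise is of order $r$.** Unfolding (3.2) gives

$$
T=\sum_jT_j,\qquad T_j=\sum_{j\text{-cubes }Q}\omega_QW(Q),\qquad\omega_Q=p_Q\prod_{Q'\supsetneq Q}(1-p_{Q'}).
$$

The product runs over the $i$-cubes containing $Q$ with $j<i\le j_*$.

Condition on the counts of all $j$-cells. The weights in $T_j$ are then fixed. The label sums are independent, and $S_R$ is a sum of $N_R$ independent signs with mean $\eta_R=\Delta(R)/m(R)$, where $0/0=0$. Let $G_j\ge0$ be the conditional mean of $T_j$, and put

$$
V_j=\kappa_j^{-2}\sum_{j\text{-cubes }Q}\omega_Q^2\sum_{R\subset Q}N_R(N_R-1).
$$

By Lemma 7.3, the conditional variance of $T_j$ is at most $C(V_j+G_j\sqrt{V_j})$. Consequently

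$$
\mathbb E(G_j/2-T_j)_+\lesssim\mathbb E\sqrt{V_j}.
\tag{7.8}
$$

Indeed, bound the positive part by $|T_j-G_j|$ when $G_j\le\sqrt{V_j}$, and by $(T_j-G_j)^2/(2G_j)$ otherwise. Applying Lemma 7.3 to fair signs, followed by the inequalities of Minkowski and Chebyshev, also gives

$$
\Gamma\le C\sum_j\sqrt{V_j}.
\tag{7.9}
$$

To bound $\mathbb EV_j$, fix a $j$-cube $Q$ and put $x=m(Q)/(u_j|Q|)$. By (A3) and (7.6), $\sup_Qm\lesssim(1+x)u_j$.

If $j<j_*$, then $\omega_Q>0$ forces $N_Q<\mu_{j+1}$. By (7.6) and the Poisson lower tail bound, this event has probability at most $Ce^{-x/C}$. If $j=j_*$, then $x\le1$.

For a Poisson variable $N$ with mean $\nu$ and any function $\chi\ge0$,

$$
\mathbb E\{N(N-1)\chi(N)\}=\nu^2\,\mathbb E\chi(N+2).
\tag{7.10}
$$

In both cases we therefore obtain

$$
\mathbb E\Big[\omega_Q^2\sum_{R\subset Q}N_R(N_R-1)\Big]\lesssim n^2h_j^du_j^2|Q|\,x(1+x)e^{-x/C}\lesssim n^2h_j^du_j^2|Q|\frac{x}{1+x}.
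$$

On $Q$ we have $\min\{m,u_j\}\gtrsim m/(1+x)$. Hence $u_j|Q|x/(1+x)\lesssim\int_Q\min\{m,u_j\}$. By (A2), $\int\min\{m,u_j\}\lesssim u_j^\gamma$. Summing over $Q$ yields

$$
\mathbb EV_j\lesssim n^2h_j^du_j^{1+\gamma}/\kappa_j^2\le r^2/t_j^2 .
$$

Since $\sum_j1/t_j\lesssim1$, the bounds (7.8) and (7.9) and Markov's inequality give a constant $C_1$ such that

$$
\mathbb P\Big(T-\Gamma\ge\tfrac12\sum_jG_j-C_1r\Big)\ge1-\delta/4 .
\tag{7.11}
$$

**Part 2: The weights retain the signal.** Let $\mathcal R_j$ consist of the $j$-cells in those $j$-cubes that meet $D_j$. For $R\in\mathcal R_j$, put $\nu_R=nm(R)$ and $w_R=\min\{\eta_R^2/\kappa_j,\ |\eta_R|/K_j\}$. Define

$$
U=\sum_j\sum_{R\in\mathcal R_j}w_RN_R(N_R-1),\qquad\bar U=\mathbb EU=\sum_j\sum_{R\in\mathcal R_j}w_R\nu_R^2 .
$$

A summand of $U$ has variance $w_R^2(2\nu_R^2+4\nu_R^3)$. This is at most $Cw_R\nu_R^2$, because $w_R\le1/K_j$ and $1+\nu_R\lesssim K_j$. By (7.7), the cells of $\mathcal R_i$ and $\mathcal R_j$ are disjoint once $|i-j|$ exceeds a constant. Hence

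$$
\operatorname{Var}U\lesssim\bar U.
\tag{7.12}
$$

For $R\in\mathcal R_j$ and $i\ge j$, let $Q_i$ be the $i$-cube containing $R$. Call $R$ **bad** if at least one of the following holds:

- (i) $N_R>K_j$;
- (ii) $\sum_{i>j}N_{Q_i}/\mu_i>1/2$;
- (iii) $j\ge1$ and $N_{Q_j}<nm(Q_j)/\Lambda$.

After two extra points are inserted in $R$, each event has probability at most $C/\Lambda$, with $C$ independent of $\Lambda$. For (i), this follows from Markov's inequality and (7.7). For (ii), assumption (A3) gives $m\lesssim u_j+\ell_i^s$ on $Q_i$. By (7.6), the expected sum is therefore at most

$$
\frac C\Lambda\sum_{i>j}\Big(\frac1{nu_i\ell_i^d}+\frac{u_j}{u_i}+\frac{\ell_i^s}{u_i}\Big)\le\frac{C'}\Lambda .
$$

Event (iii) is impossible unless $nm(Q_j)>2\Lambda$, and then Chebyshev's inequality applies.

Let $U_{\rm bad}$ be the part of $U$ coming from bad cells. By (7.10), $\mathbb EU_{\rm bad}\le C\bar U/\Lambda$. Fix $\Lambda$ so that $\mathbb P(U_{\rm bad}>\bar U/4)\le\delta/4$.

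If $R$ is not bad, then $\omega_{Q_j}\ge p_{Q_j}/2\gtrsim1$ by (7.7), and $N_R\le K_j\le\kappa_j^2$. Parts (1) and (2) of Lemma 7.3 give

$$
\sum_jG_j\gtrsim U-U_{\rm bad}.
$$

By (7.12), $\mathbb P(U<\bar U/2)\lesssim1/\bar U$. Combining these facts with (7.11) and $r\ge1$, we find a constant $C_2$ such that **(7.5) holds whenever $\bar U\ge C_2r$.**

**Part 3: A lower bound for $\bar U$.** For $R\in\mathcal R_j$, put $z=n|\Delta(R)|\le\nu_R$. We claim that

$$
w_R\nu_R^2=\min\{z^2/\kappa_j,\ z\nu_R/K_j\}\gtrsim\min\{z^2/\kappa_j,\ z\}.
$$

If $nu_jh_j^d\le1$, then $z\nu_R/K_j\ge z^2/(2\Lambda)$, and the claim follows. This case includes $j=0$, because $D_0$ is empty unless $u_0=b$. Otherwise $j\ge1$, and (7.7) gives $\nu_R\gtrsim K_j$.

Let $E_j=D_j\cap\{|\Delta|>C_0\zeta_j\}$. Apply Lemma 7.1 to each dyadic cube $P$ of side $\ell(\zeta_j)$ that meets $E_j$. It yields a cell $R\in\mathcal R_j$ inside $P$ with $|\Delta(R)|\ge|R|\sup_P|\Delta|/4$. Since $|R|\asymp|P|$,

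$$
\bar U\gtrsim n\sum_j\int_{E_j}\min\{\Delta^2/\theta_j,\ |\Delta|\}.
\tag{7.13}
$$

**Part 4: Small $\bar U$ implies small information.** Suppose $\bar U<C_2r$, and write $\rho=\rho_a(n,\epsilon)$. By Lemma 2.1 and Part 2, it remains to prove $J_a\lesssim\rho$.

Let $\Sigma=\bigcup_j\big(E_j\cap\{|\Delta|>\theta_j\}\big)$. By (7.13),

$$
\int_\Sigma|\Delta|\lesssim\epsilon,\qquad\sum_j\theta_j^{-1}\int_{E_j\setminus\Sigma}\Delta^2\lesssim\epsilon .
\tag{7.14}
$$

Using (7.1), we bound the integrand $\Delta^2m^{a-1}$ outside $\Sigma$.

- On $\{0<m\le\tau\}$, it is at most $\tau^{a+\gamma}m^{1-\gamma}\le\rho\,m^{1-\gamma}$.
- On $D_j\setminus E_j$, it is at most $C\zeta_j^2v_j^{a+\gamma-2}m^{1-\gamma}\lesssim\rho\,m^{1-\gamma}$.
- On $E_j\setminus\Sigma$, it is at most $Cv_j^{a-1}\Delta^2\lesssim\rho\,\Delta^2/(\epsilon\theta_j)$.

Hence (A2) and (7.14) give

$$
\int_{\Sigma^c}\Delta^2m^{a-1}\lesssim\rho .
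\tag{7.15}
$$

To treat $\Sigma$, put $M_*=\epsilon^{1/(1+q)}$. Partition $\mathbb R^d$ into dyadic cubes $P$ of side $\ell(M_*)$, so that $M_*|P|\asymp\epsilon$. Let $M_P=\sup_P|\Delta|$, and let $C_3$ be a large constant.

On cubes with $M_P\le C_3M_*$, use $\Delta^2m^{a-1}\le|\Delta|^{1+a}$. The part of $\Sigma$ in these cubes contributes at most $C\epsilon M_*^a\lesssim\rho$ in total.

If $M_P>C_3M_*$, Lemma 7.1 gives a subcube $R$ with $|R|\asymp|P|$ on which $|\Delta|\ge M_P/4$. For large $C_3$, (7.14) gives

$$
|R\cap\Sigma|\le C\epsilon/M_P\le|R|/2 .
$$

Since $\sup_Pm\ge M_P$, assumption (A3) also gives $\sup_Pm\le2L\inf_Pm$. Thus

$$
\int_P\Delta^2m^{a-1}\lesssim\int_{R\setminus\Sigma}\Delta^2m^{a-1}.
$$

Summing over these cubes and using (7.15) proves $J_a\lesssim\rho$. ∎

### Proof of Theorem 4.1

By Lemma 2.1, we may measure separation by $J_a$. Let

$$
\varphi(y)=\prod_{i=1}^d\{y_i(1-y_i)\}_+^{\lceil s\rceil+1},\qquad g_0=\varphi\Big/\int\varphi .
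$$

For a cube $R=y_R+[0,h]^d$ with $h\le1$, put $\varphi_R(y)=h^s\varphi((y-y_R)/h)$.

A sum of such bumps, with disjoint interiors and bounded coefficients, satisfies (A1) with a bounded constant. If the coefficients are nonnegative, the power $1/s$ of the sum is Lipschitz with a bounded constant, so (A3) holds as well. These facts, with the bounds on $\int f^{1-\gamma}$ below, determine $L_0$.

Throughout, $\eta>0$ is a small constant on which the other constants do not depend. Side lengths are powers of $2$, at most $1/4$, of the stated order.

**A paired construction.** Let $g$ be a density, and let $(R_i,R_i')$, $i\le k$, be pairs of cubes, all with disjoint interiors. Suppose the point reflection exchanging $R_i$ and $R_i'$ preserves $g$ on their union. Let $\Delta_i$ be a multiple of $\varphi_{R_i}-\varphi_{R_i'}$ with $|\Delta_i|\le\bar\eta g$, where $\bar\eta\le1/2$. Let $\bar p$ be the largest $g$-mass of a pair.

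Under the null, take $f_0=f_1=g$. Under the alternative, take $f_0=g$ and $f_1=g+\sum_i\sigma_i\Delta_i$, with independent fair signs $\sigma_i$. We claim that the resulting sample from $f_1$ can be coupled with a sample from $g$ so that the expected number of differing observations is at most

$$
\tfrac12\,nk\bar p\,\bar\eta\,\min\big\{1,\ \bar\eta\sqrt{n\bar p},\ \bar\eta\,n\bar p\big\}.
\tag{7.16}
$$

To see this, describe a point in a pair by its position folded into $R_i$ and a sign recording its side. The folded sample has the same law under both hypotheses and is independent of $\sigma$. Condition on it.

Under the null, the side signs are independent and fair. Under the alternative, given $\sigma$, they are independent with means $\sigma_i\eta_t$, where $|\eta_t|\le\bar\eta$. Couple them successively and maximally with fair signs. At observation $t$, the conditional probability of disagreement is

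$$
\tfrac12|\eta_t|\,\big|\mathbb E(\sigma_i\mid\text{earlier signs})\big| .
$$

Suppose $N$ earlier observations fell in this pair. The mean of the last factor is the total variation distance between the laws of their signs under $\sigma_i=1$ and $\sigma_i=-1$. The Hellinger affinity of these laws is at least $(1-\bar\eta^2)^{N/2}$, so the distance is at most $\min\{1,\bar\eta\sqrt N\}$. Finally, $\mathbb E\sqrt N\le\min\{\sqrt{n\bar p},\,n\bar p\}$. This proves (7.16).

Suppose $r\ge1$ and (7.16) is at most $C\eta r$. The adversary substitutes the coupled sample whenever this takes at most $r$ replacements. By Markov's inequality, every test of level $c$ then has average power at most $c+C\eta$. This is less than $1-\delta$ for small $\eta$.

For $r=0$ only the first two terms of (3.1) need proof.

**The first and third terms.** Take $g=g_0$. Tile $[1/4,3/4]^d$ by cubes of side $h$, pair them by reflection about the centre, and let $\Delta_i=\eta(\varphi_{R_i}-\varphi_{R_i'})$. For small $\eta$ we have $g_0/2\le f_1\le3g_0/2$, so $f_1\in\mathcal F$. Moreover,

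$$
J_a\asymp\eta^2h^{2s},\qquad\bar p\asymp h^d,\qquad k\bar p\asymp1,\qquad\bar\eta\asymp\eta h^s .
$$

If $h^{4s+d}\asymp\epsilon^2/n$, then (7.16) is at most $C\eta^2r$. This gives the third term.

For the first term, take $h^{4s+d}\asymp n^{-2}$ and use no replacements. Put $z_i=\int\Delta_i^2/g_0\asymp\eta^2h^{2s+d}$. The $\chi^2$-divergence of the alternative mixture from the null satisfies

$$
1+\chi^2=\mathbb E\Big(1+\sum_i\sigma_i\sigma_i'z_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_iz_i^2\Big)\le e^{C\eta^4},
$$

where $\sigma'$ is an independent copy of $\sigma$. The total variation distance is thus less than $1-c-\delta$ for small $\eta$.

**The fourth and fifth terms.** Place $k$ pairs of cubes of side $h$ outside $[0,1]^d$, with $kh^{d+s(1-\gamma)}\lesssim1$. Take

$$
g=\Theta^{-1}\Big\{g_0+\sum_i(\varphi_{R_i}+\varphi_{R_i'})\Big\},\qquad\Delta_i=\Theta^{-1}\eta(\varphi_{R_i}-\varphi_{R_i'}),
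$$

where $\Theta$ normalizes $g$. The restriction on $k$ gives $1\le\Theta\lesssim1$ and (A2). Here

$$
\bar\eta=\eta,\qquad\bar p\asymp h^{s+d},\qquad J_a\asymp\eta^2kh^{d+s(1+a)} .
$$

First choose $h^s\asymp\tau_2$ and $k\asymp\tau_2^{\gamma-1}h^{-d}$. Then (7.16) is at most $C\eta^2n^2\tau_2^{1+\gamma+q}=C\eta^2r$, and $J_a\asymp\eta^2\tau_2^{a+\gamma}$.

Next choose $k=1$ and $h^{s+d}\asymp\epsilon$. Then (7.16) is at most $C\eta r$, and $J_a\asymp\eta^2\epsilon^{1+a/(1+q)}$.

**The second term.** No replacements are used. Choose $H^s\asymp b$ and $h^s\asymp\tau_1$. By (7.2), $h\le H/4$ for large $n$. Place $k\asymp\tau_1^{\gamma-1}H^{-d}$ disjoint boxes of side $H$ outside $[0,1]^d$. Independently declare each box **heavy** with probability $\pi=\frac14(\tau_1/b)^{1-\gamma}$, and **light** otherwise.

Define functions $F_0,F_1$ equal to $g_0$ on the unit cube, as follows on the boxes, and zero elsewhere.

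- On a heavy box $P$, both equal $m_*=\varphi_P$.
- On a light box, tile the concentric cube of side $H/2$ by cubes of side $h$, and pair them. With independent fair signs $\sigma_i$, let
$$
m_\circ=\sum_i(\varphi_{R_i}+\varphi_{R_i'}),\qquad\Delta_\sigma=\eta\sum_i\sigma_i(\varphi_{R_i}-\varphi_{R_i'}).
$$
Under the null, $F_0=F_1=m_\circ$. Under the alternative, $F_0=m_\circ-\Delta_\sigma$ and $F_1=m_\circ+\Delta_\sigma$.

Both functions have the same integral $\Theta\ge1$. Put $f_x=F_x/\Theta$.

Since $\pi k\asymp b^{\gamma-1-q}\to\infty$, there are at most $2\pi k\le k/2$ heavy boxes with probability tending to one. On that event, $\Theta\lesssim1$ and

$$
\int_{F_x>0}F_x^{1-\gamma}\lesssim1+\pi kH^db^{1-\gamma}+kH^d\tau_1^{1-\gamma}\lesssim1 .
$$

So $f_0,f_1\in\mathcal F$. Under the alternative, $J_a\gtrsim\eta^2kH^d\tau_1^{1+a}\asymp\eta^2\tau_1^{a+\gamma}$.

Suppose we observe Poisson processes with intensities $2nF_0$ and $2nF_1$. With probability tending to one, each has at least $n$ points, and random subsets of size $n$ are samples from $f_0$ and $f_1$. It therefore suffices to show that the two mixtures are close in this experiment, where the boxes are independent.

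In one box, let $\mathbb P_*$, $\mathbb P_\circ$ and $\mathbb P_\sigma$ be the laws of the labelled process in the heavy, light null and light alternative cases. The two mixtures are

$$
\pi\mathbb P_*+(1-\pi)\mathbb P_\circ\qquad\text{and}\qquad\pi\mathbb P_*+(1-\pi)\mathbb E_\sigma\mathbb P_\sigma .
$$

Hence

$$
\chi^2_{\rm box}\le\frac1\pi\int\frac{(\mathbb E_\sigma\,d\mathbb P_\sigma-d\mathbb P_\circ)^2}{d\mathbb P_*}.
$$

Poisson laws with intensities $\iota,\iota',\iota_*$, the first two dominated by the third, satisfy

$$
\int\frac{d\mathbb P_\iota\,d\mathbb P_{\iota'}}{d\mathbb P_{\iota_*}}=\exp\int\frac{(\iota-\iota_*)(\iota'-\iota_*)}{\iota_*}.
$$

When we sum over the two labels, the terms linear in $\Delta_\sigma$ cancel. This gives

$$
\chi^2_{\rm box}\le\frac{e^{Z}}{\pi}\Big(\prod_i\cosh z_i-1\Big),\qquad Z=4n\int\frac{(m_\circ-m_*)^2}{m_*},\qquad z_i=4n\eta^2\int\frac{(\varphi_{R_i}-\varphi_{R_i'})^2}{m_*}.
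$$

On the concentric cube, $m_*\gtrsim H^s$. Thus $m_\circ\lesssim m_*$, $Z\lesssim nH^{s+d}\lesssim1$, and $z_i\lesssim n\eta^2h^{2s+d}/H^s$. A box has at most $(H/h)^d$ pairs, so (7.2) gives

$$
\frac k\pi\sum_iz_i^2\lesssim\eta^4\,\frac{n^2\tau_1^{2+2\gamma+q}}{b^{1+\gamma}}=\eta^4 .
$$

In particular $\sum_iz_i^2\le1$ for small $\eta$, and therefore $k\chi^2_{\rm box}\lesssim\eta^4$. The $\chi^2$-divergence for the whole experiment is at most $e^{C\eta^4}-1$. For small $\eta$ and large $n$, no test can have level $c$ and power $1-\delta$ at a separation that is a small multiple of $\tau_1^{a+\gamma}$. ∎

## References

[1] J. Acharya, Z. Sun and H. Zhang (2018). Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*.

[2] J. Acharya, Z. Sun and H. Zhang (2021). Robust testing and estimation under manipulation attacks. *ICML*. arXiv:2104.10740.

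[3] E. Arias-Castro, B. Pelletier and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

[4] S. Balakrishnan and L. Wasserman (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47.

[5] S. Basak and A. Basu (2022). The extended Bregman divergence and parametric estimation. *Statistics* 56.

[6] C. L. Canonne, A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. *COLT*. arXiv:2106.13414.

[7] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

[8] J. Chhor and A. Carpentier (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

[9] I. Diakonikolas and D. M. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.

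[10] D. L. Donoho and P. J. Huber (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

[11] P. R. Gerber and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory* 70. arXiv:2211.01126.

[12] A. Guha and T. Chothia (2014). A two sample test based on mutual information. *Calcutta Statist. Assoc. Bull.* 66.

[13] A. Guha, A. Biswas and A. Ghosh (2021). A nonparametric two-sample test using a general φ-divergence-based mutual information. *Stat. Neerl.* 75.

[14] Yu. I. Ingster (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

[15] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

[16] I. Kim (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.

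[17] I. Kim, S. Balakrishnan and L. Wasserman (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

[18] J. Lam-Weil, A. Carpentier and B. K. Sriperumbudur (2022). Local minimax rates for closeness testing of discrete distributions. *Bernoulli* 28.

[19] A. Pyne (2026). Robust nonparametric two-sample tests via mutual information using extended Bregman divergence. arXiv:2602.04010.

[20] A. Schrab and I. Kim (2025). Robust kernel hypothesis testing under data corruption. *AISTATS*. arXiv:2405.19912.
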